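# Every Mixed Entangled Two-Qubit State Is Irreversible, Even under PPT and Non-Entangling Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the entanglement spent on preparing a noisy state be recovered from it? We settle this question for two qubits. A two-qubit state is asymptotically reversible if and only if it is pure or separable. This holds under LOCC, separable, PPT, PPT-preserving and non-entangling operations alike, and the gap between cost and yield persists if the fidelities are allowed to decay subexponentially. Under PPT and PPT-preserving operations, such a gap also holds for every NPT qubit–qudit state whose kernel has dimension at most two. In arbitrary dimension, we prove irreversibility under PPT operations for all full-rank NPT states that satisfy an explicit weak-entanglement condition, and for all full-rank entangled Werner states. For PPT-preserving operations the qubit hypothesis cannot be dropped: in every local dimension $d\ge3$ we exhibit full-rank entangled Werner states that are reversible.

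---

*Introduction.*— A bipartite state is reversible if the Bell pairs used to prepare many copies of it can be distilled back at the same rate. Pure states have this property [1], while many mixed states lack it under local operations and classical communication (LOCC) [2]. Enlarging the class of operations can remove the loss. The antisymmetric state is reversible under PPT operations [3,4]. Every state is reversible if the operations may generate a vanishing amount of generalized robustness [5].

Without that allowance there are counterexamples. Wang and Duan found rank-two two-qutrit states that are irreversible under PPT operations [6]. Lami and Regula found one that stays irreversible under all non-entangling operations [7]. Further families, with large gaps or exponential converses, appear in [8,9]. Wang, Jing and Zhu [10] obtained full-rank examples under PPT operations by evaluating a semidefinite lower bound on the cost of a slightly depolarized Wang–Duan state. They asked how widespread the phenomenon is.

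Progress has also come from comparing PPT distillation with the regularized Rains bound [11,12]. In particular, Barber and Pirandola [12] prove that full-rank entangled Bell-diagonal and isotropic states fall short of that bound. Such results concern PPT operations and do not apply to the larger classes. The cost bound of [10] and its refinements in [13] cannot decide the PPT-preserving case either. They never exceed the regularized PPT relative entropy of entanglement, which is an achievable distillation rate for that class.

In this paper we classify the reversible two-qubit states under all these classes, with no symmetry assumption. We attach to every state a holomorphic curve of purifications, whose initial derivative lies between the yield and the cost. The boundary values of the curve determine entanglement witnesses. The cost strictly exceeds the derivative unless almost all of these witnesses have $-1$ as an eigenvalue of their partial transpose. For two qubits, that eigenvalue forces the state to be pure. The same criterion gives results in higher dimensions.

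*Rates and operations.*— All systems are finite dimensional and logarithms are natural. We write $\Gamma$ for the partial transpose on $A$ and call $\rho$ NPT if $\rho^\Gamma\not\ge0$. The maximally entangled state of Schmidt rank $M$ is $\Phi_M$, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$.

A channel $\Lambda$ is a *PPT operation* if $\Gamma\circ\Lambda\circ\Gamma$ is a channel. It is *PPT-preserving* (PPTP) if it maps PPT states to PPT states, and *non-entangling* (NE) if it maps separable states to separable states. With LOCC and separable operations (SEP), this gives five classes:
$$\mathrm{LOCC}\subset\mathrm{SEP}\subset\mathrm{PPT}\subset\mathrm{PPTP},\qquad \mathrm{SEP}\subset\mathrm{NE}.$$

For a class $\Omega$, the distillable entanglement $E_{D,\Omega}(\rho)$ is the supremum of the rates $r$ for which there are $\Lambda_n\in\Omega$ and $M_n\ge e^{nr}$ with $F(\Lambda_n(\rho^{\otimes n}),\Phi_{M_n})\to1$. The entanglement cost $E_{C,\Omega}(\rho)$ is the infimum of the rates $r$ for which there are $\Lambda_n\in\Omega$ and $M_n\le e^{nr}$ with $F(\Lambda_n(\Phi_{M_n}),\rho^{\otimes n})\to1$. The state is *reversible* if the two agree.

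Define $E^\dagger_{D,\Omega}$ and $E^\dagger_{C,\Omega}$ in the same way, but require only fidelity $e^{-o(n)}$ along a subsequence. Beyond these rates the optimal fidelity decays exponentially. Clearly $E_{D,\Omega}\le E^\dagger_{D,\Omega}$ and $E^\dagger_{C,\Omega}\le E_{C,\Omega}$. We call $\rho$ *strongly irreversible* under $\Omega$ if
$$E^\dagger_{D,\Omega}(\rho)<E^\dagger_{C,\Omega}(\rho).$$

*Two-qubit and qubit–qudit states.*— Our main result is the following classification.

**Theorem 1 (Two qubits).** *Under each of the five classes, a two-qubit state is reversible if and only if it is pure or separable. Every other two-qubit state is strongly irreversible.*

The irreversibility is a special case of a more general statement.

**Theorem 2 (Qubit–qudit states).** *Let $\rho$ be an NPT state on $\mathbb C^2\otimes\mathbb C^N$. Suppose that $(I\otimes\Pi)\rho(I\otimes\Pi)$ has rank at least two for every rank-two projector $\Pi$ on $\mathbb C^N$. This holds in particular if $\dim\ker\rho\le2$. Then $\rho$ is strongly irreversible under LOCC, SEP, PPT and PPTP. If $N\le3$, it is also strongly irreversible under NE.*

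*Sketch of proof.* Complex interpolation gives a holomorphic matrix function $Y(z)$ on $|\mathrm{Re}\,z|<1$ with $Y(0)Y(0)^\dagger=\rho$ and
$$Y(-1+it)=K_t\,Y(1+it),\qquad K_t\ge0,\qquad \|K_t^\Gamma\|_\infty\le1 .$$
A three-lines argument places $R=-2\operatorname{Tr}Y(0)^\dagger Y'(0)$ between $E_D^\dagger$ and $E_C^\dagger$. The cost bound uses the estimate $\operatorname{Tr}\rho_nK_t^{\otimes n}\le\|\rho_n^\Gamma\|_1$, where $\rho_n$ is the output of the dilution protocol.

Suppose that $-1$ is not an eigenvalue of $K_t^\Gamma$. Then $K_t$ is an interior point of a complex disc of operators $I-\zeta(I-K_t)$ that all obey the same estimate. The identity lies on the boundary of this disc, and near it the estimate is exponentially wasteful. The maximum principle transfers part of this slack to $K_t$, which gives $E^\dagger_C>R$.

When $A$ is a qubit, an eigenvalue $-1$ forces $K_t$ to have rank at most one on some two-qubit subspace. Analyticity would pass this property on to $\rho$, contrary to the hypothesis. Full proofs are in the Supplemental Material. ∎

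By the generalized quantum Stein's lemma [5], $E_{D,\mathrm{PPTP}}$ equals the regularized PPT relative entropy of entanglement $E^\infty_{R,\mathrm{PPT}}$. Every state in Theorem 2 therefore satisfies
$$E_{C,\mathrm{PPT}}(\rho)>E^\infty_{R,\mathrm{PPT}}(\rho).$$
For these states, no level of the $\mathrm{PPT}_k$ hierarchy of [10] reaches the cost with a Rényi divergence of order at most one, even after regularization.

*Arbitrary dimensions.*— The eigenvalue $-1$ can be excluded in two further situations.

**Theorem 3 (Irreversibility in any dimension).**

*(a) Let $\rho$ be a full-rank NPT state, and let $-\mu$ be the least eigenvalue of $\rho^\Gamma$. If*
$$\mu\operatorname{Tr}\rho^{-1}\le\tfrac12,$$
*then $\rho$ is strongly irreversible under PPT operations.*

*(b) Let $\rho=\sum_{i,j}c_{ij}|ii\rangle\langle jj|$ be entangled, with $|c_{ij}|^2<c_{ii}c_{jj}$ for all $i\ne j$. Then $\rho$ is strongly irreversible under all five classes.*

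By (a), every full-rank PPT state has a neighbourhood in which all NPT states are irreversible under PPT operations. In particular, adding white noise to any NPT state makes it irreversible before it becomes PPT. Part (b) contains the example of [7].

*Examples.*— Let $\pi_-$ and $\pi_+$ be the normalized projectors onto the antisymmetric and symmetric subspaces of $\mathbb C^d\otimes\mathbb C^d$. The Werner state $\rho_p=p\pi_-+(1-p)\pi_+$ is entangled exactly when $p>1/2$.

**Theorem 4 (Werner states).**

*(a) For $d\ge2$ and $1/2<p<1$, the state $\rho_p$ is strongly irreversible under PPT operations.*

*(b) For $d\ge3$ and $\frac{(d-1)(d+2)^2}{2d^3}\le p<1$,*
$$E_{C,\mathrm{PPT}}(\rho_p)=E_{C,\mathrm{PPTP}}(\rho_p)=E_{D,\mathrm{PPTP}}(\rho_p)=p\log\frac{d+2}{d}+(1-p)\log\frac{d-2}{d}.$$

Thus the antisymmetric state of [4] is the only entangled Werner state that is reversible under PPT operations. The value in (b) is the regularized relative entropy computed in [14], which here becomes the exact asymptotic cost. For two qutrits, the range is $25/27\le p<1$. These full-rank states are reversible under PPTP, so the PPTP part of Theorem 2 fails once both parties hold qutrits.

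*Concluding remarks.*— For two qubits, no mixed entangled state is reversible, even when all non-entangling operations are allowed. Two questions remain open. We have not classified the qubit–qudit states that violate the rank hypothesis of Theorem 2, among which are reversible states such as locally flagged mixtures of pure states. Nor have we decided whether every full-rank NPT state is irreversible under PPT operations. Theorem 4(b) shows that separating the cost from $E^\infty_{R,\mathrm{PPT}}$ cannot settle that question.

---

# Supplemental Material

Section I collects the standard facts we use, and Section II proves an analytic lemma. Section III constructs the curve of purifications, and Section IV derives the criterion for a strict gap. Sections V–VII prove the theorems.

## I. Notations and preliminaries

Let $D=d_Ad_B$, let $\|\cdot\|_p$ denote the Schatten norms, and put
$$\mathcal K=\{K\ge0:\ \|K^\Gamma\|_\infty\le1\}.$$
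This set is compact and convex, and it contains $I$. Every $K\in\mathcal K$ satisfies $\|K\|_\infty\le\|K\|_2=\|K^\Gamma\|_2\le\sqrt D$.

**One-shot constraints.** An isotropic state is separable if its weight on $\Phi_M$ is at most $1/M$ [15]. Hence $\Phi_M=M\tau_+-(M-1)\tau_-$ for separable states $\tau_\pm$. All five classes map separable states to PPT states, so, as in [7],
$$\|\Lambda(\Phi_M)^\Gamma\|_1\le2M. \tag{S1}$$

For a distillation channel $\Lambda$, put $W=\Lambda^\dagger(\Phi_M)$. Then $0\le W\le I$, and the fidelity of the protocol is $\operatorname{Tr}W\rho^{\otimes n}$. Since $\|\Phi_M^\Gamma\|_\infty=1/M$, we have
$$|\operatorname{Tr}WX|\le\|X^\Gamma\|_1/M \tag{S2}$$
in each of the following cases:

- $\Lambda\in\mathrm{PPT}$ and $X$ is any operator;
- $\Lambda\in\mathrm{PPTP}$ and $X$ is a PPT state;
- $\Lambda\in\mathrm{NE}$ and $X$ is a separable state.

**Functions on the strip.** Let $S=\{0<\mathrm{Re}\,z<1\}$. A bounded holomorphic function $f$ on $S$ has boundary values almost everywhere and is their Poisson integral. Moreover, $\log|f|$ is at most the Poisson integral of its boundary values. In particular, these values are nonzero almost everywhere unless $f\equiv0$.

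If a uniformly bounded sequence converges locally uniformly, its boundary values converge weak-∗. Closed convex constraints on boundary values therefore pass to the limit.

**Calderón duality [16].** Let $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(1)}$ be norms on a finite-dimensional complex space. For $0<\theta<1$, set
$$\|x\|_{(\theta)}=\inf_f\ \max_{j=0,1}\ \sup_t\|f(j+it)\|_{(j)},$$
where $f$ is bounded and continuous on $\overline S$, holomorphic on $S$, and $f(\theta)=x$. Then the dual norm of $\|\cdot\|_{(\theta)}$ is obtained by applying the same construction to the two dual norms.

## II. A three-lines inequality at the boundary

The next lemma is an asymptotic endpoint form of Hirschman's inequality [17]. It uses the probability density
$$\beta(t)=\frac{\pi}{2(\cosh\pi t+1)}.$$

**Lemma S1.** *Let $f_n$ be bounded holomorphic functions on $|\mathrm{Re}\,z|<1$, with $n$ in an infinite set of positive integers. Let $a\in\mathbb R$, and let $b$ be bounded and measurable. Suppose that:*

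1. *$|f_n(0)|\ge e^{-o(n)}$;*
2. *$\frac1n\log|f_n(z)|\le a\,\mathrm{Re}\,z+C|z|^2$ on a fixed neighbourhood of $0$, with $C$ independent of $n$;*
3. *$|f_n(it)|\le1$ for all real $t$;*
4. *$\frac1n\log|f_n(1+it)|\le b(t)+\epsilon_n$ for almost all $t$, where $\epsilon_n\to0$.*

*Then $a\le\int\beta(t)b(t)\,dt$.*

**Proof.** By conditions 3 and 4, $\frac1n\log|f_n|\le h+|\epsilon_n|$ on $S$, where
$$h(x+iy)=\int\frac{\sin\pi x}{2(\cosh\pi(t-y)+\cos\pi x)}\,b(t)\,dt .$$
This expression is smooth for $|x|<1$ and odd in $x$. Hence $h(z)=\bar b\,\mathrm{Re}\,z+O(|z|^2)$ with $\bar b=\int\beta b$.

Apply the sub-mean-value inequality to $\frac1n\log|f_n|$ on the circle $|z|=\delta$. Use the bound by $h$ on the right half of the circle and condition 2 on the left half. Letting $n\to\infty$ and using condition 1 gives
$$0\le(\bar b-a)\,\delta/\pi+O(\delta^2).$$
Now let $\delta\to0$. ∎

## III. Extremal curves

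**Definition S2.** Let $\rho$ have rank $k$. An *extremal curve* for $\rho$ is a bounded holomorphic function $Y$ from $\{|\mathrm{Re}\,z|<1\}$ to the $D\times k$ matrices with the following properties, where $Z(z):=Y(-\bar z)^\dagger$.

(i) $Y(0)Y(0)^\dagger=\rho$.

(ii) $Z(z)Y(z)$ is constant.

(iii) For almost every $t$ there are $K_t\in\mathcal K$ and $X_t\ge0$ with
$$Z(1+it)=Y(1+it)^\dagger K_t,\qquad Y(1+it)Y(1+it)^\dagger\le X_t,\qquad \|X_t^\Gamma\|_1\le1 .$$

The *rate* of the curve is $R=-2\operatorname{Tr}Y(0)^\dagger Y'(0)$.

The pair $(Y,Z)$ is analogous to an extremal disc and its dual map in Lempert's theory [18].

By (ii), $\|Y(it)\|_2=\|Z(it)\|_2=1$ and $\|K_t^{1/2}Y(1+it)\|_2=1$. The first identity shows that $R$ is real. Near $z=0$ we therefore have
$$\log\|Y(z)\|_2=-\tfrac R2\,\mathrm{Re}\,z+O(|z|^2),\qquad \log\|Z(z)\|_2=\tfrac R2\,\mathrm{Re}\,z+O(|z|^2). \tag{S3}$$

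**Proposition S3 (Existence).** *For every $D\times k$ matrix $Y_0$ with $Y_0Y_0^\dagger=\rho$, there is an extremal curve with $Y(0)=Y_0$.*

**Proof.** Interpolate between the norms
$$\|Y\|_{(0)}=\|Y\|_2,\qquad \|Y\|_{(1)}=\max_{K\in\mathcal K}\|K^{1/2}Y\|_2,$$
using the pairing $\operatorname{Tr}ZY$. Since $\|Y\|_2\le\|Y\|_{(1)}\le D^{1/4}\|Y\|_2$, we have $1\le\|Y_0\|_{(\theta)}\le D^{\theta/4}$.

*An extremal pair at $\theta$.* Calderón duality and Montel's theorem give bounded holomorphic functions $Y_\theta,Z_\theta$ on $S$ with
$$Y_\theta(\theta)=Y_0/\|Y_0\|_{(\theta)},\qquad \operatorname{Tr}Z_\theta(\theta)Y_\theta(\theta)=1 .$$
On the line $\mathrm{Re}\,z=j$, their values lie almost everywhere in the unit ball of $\|\cdot\|_{(j)}$ and of its dual, respectively. The maximum principle gives $\operatorname{Tr}Z_\theta Y_\theta\equiv1$.

*Reflection.* On the imaginary axis, equality in the Cauchy–Schwarz inequality gives $Z_\theta(it)=Y_\theta(it)^\dagger$ almost everywhere. By Morera's theorem, setting $Y_\theta(z)=Z_\theta(-\bar z)^\dagger$ for $-1<\mathrm{Re}\,z<0$ extends $Y_\theta$ holomorphically to $|\mathrm{Re}\,z|<1$. The extension satisfies $\|Y_\theta\|_2\le D^{1/4}$.

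*The limit $\theta\to0$.* Take a locally uniformly convergent subsequence, with limit $Y$. Then $Y(0)=Y_0$ and $\operatorname{Tr}ZY\equiv1$, and the boundary constraints persist. So for almost every $t$ we have $\|Y(1+it)\|_{(1)}=1$, and $Z(1+it)$ is a norming functional for $Y(1+it)$.

*Property (iii).* Fix such a $t$ and omit the argument $1+it$. The norming functional $Z$ is a subgradient at $Y$ of
$$\tfrac12\|Y\|_{(1)}^2=\max_{K\in\mathcal K}\tfrac12\operatorname{Tr}Y^\dagger KY .$$
The subdifferential of this maximum is the convex hull of the gradients $Y^\dagger K$ over the maximizers $K$. The maximizers form a convex set, so $Z=Y^\dagger K_t$ for one of them. The minimax theorem also gives
$$\min_{P\ge0}\|(YY^\dagger+P)^\Gamma\|_1=\max_{K\in\mathcal K}\operatorname{Tr}KYY^\dagger=1,$$
which provides $X_t$.

*Property (ii).* The bounded holomorphic function $ZY$ is Hermitian on both boundary lines of $S$. For each vector $w$, the function $\langle w|ZY|w\rangle$ thus has real boundary values and is constant. ∎

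Call a class $\Omega$ *admissible* for the curve in any of these cases:

- $\Omega$ is LOCC, SEP or PPT;
- $\Omega=\mathrm{PPTP}$ and the $X_t$ can be chosen to be PPT states;
- $\Omega=\mathrm{NE}$ and the $X_t$ can be chosen to be separable states.

**Proposition S4 (Bounds by the rate).** *Let $R$ be the rate of an extremal curve for $\rho$.*

*(a) $E^\dagger_{D,\Omega}(\rho)\le R$ for every admissible class $\Omega$.*

*(b) $E^\dagger_{C,\Omega}(\rho)\ge R$ for all five classes.*

*(c) If $\rho$ is NPT, then $R>0$.*

**Proof.** Write $Y_0=Y(0)$.

(a) Let $W_n$ come from distillation protocols of rate $r$ and fidelity $e^{-o(n)}$. Put
$$f_n(z)=\operatorname{Tr}\big[(Y_0^\dagger)^{\otimes n}\,W_n\,Y(z)^{\otimes n}\big].$$
Then $f_n(0)$ is the fidelity, and
$$|f_n(z)|^2\le\operatorname{Tr}W_n\big(Y(z)Y(z)^\dagger\big)^{\otimes n}\le\|Y(z)\|_2^{2n}.$$
On the right boundary, (S2) gives $|f_n(1+it)|^2\le\operatorname{Tr}W_nX_t^{\otimes n}\le e^{-nr}$. By (S3), Lemma S1 applies with $a=-R/2$ and $b=-r/2$. It gives $r\le R$.

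(b) Let $\rho_n$ be the outputs of dilution protocols of rate $r$ and fidelity $e^{-o(n)}$. Choose a contraction $U_n$ with
$$\operatorname{Tr}\big[(Y_0^\dagger)^{\otimes n}\rho_n^{1/2}U_n\big]=\big\|(Y_0^\dagger)^{\otimes n}\rho_n^{1/2}\big\|_1=\sqrt{F(\rho_n,\rho^{\otimes n})}.$$
Put $f_n(z)=\operatorname{Tr}[Z(z)^{\otimes n}\rho_n^{1/2}U_n]$, so that $|f_n(z)|\le\|Z(z)\|_2^n$.

On the right boundary, $Z=(K_t^{1/2}Y)^\dagger K_t^{1/2}$ with $\|K_t^{1/2}Y\|_2=1$. By Cauchy–Schwarz and (S1),
$$|f_n(1+it)|^2\le\operatorname{Tr}\rho_nK_t^{\otimes n}\le\|\rho_n^\Gamma\|_1\le2e^{nr}. \tag{S4}$$
Lemma S1 with $a=R/2$ and $b=r/2$ gives $R\le r$.

(c) We have $\|Y\|_2\le1$ on both boundary lines of $S$, and hence on $S$. The harmonic function $1-\mathrm{Re}\operatorname{Tr}Y_0^\dagger Y(z)$ is therefore nonnegative on $S$. It vanishes at $0$, with inward derivative $R/2$.

If $R\le0$, Hopf's lemma shows that it vanishes identically, so $Y\equiv Y_0$. Then $\rho\le X_t$ with $\operatorname{Tr}X_t\le1$, which forces $\rho=X_t$. Thus $\|\rho^\Gamma\|_1\le1$, and $\rho$ is PPT. ∎

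## IV. A criterion for a strict gap

The key step is that (S4) loses an exponential factor unless $K_t^\Gamma$ has the eigenvalue $-1$.

**Lemma S5.** *Let $0<\eta<1$ and $r_0>0$. There is $\gamma>0$, depending only on $\eta$, $r_0$ and $D$, with the following property. Suppose that $K\in\mathcal K$ satisfies $K^\Gamma\ge-(1-\eta)I$, that $r\ge r_0$, and that $\rho_n$ is a state on $n$ copies with $\|\rho_n^\Gamma\|_1\le2e^{nr}$. Then*
$$\operatorname{Tr}\rho_nK^{\otimes n}\le2e^{n(r-\gamma)}.$$

**Proof.** Put $K(\zeta)=I-\zeta(I-K)$, and consider the polynomial $g(\zeta)=\operatorname{Tr}\rho_nK(\zeta)^{\otimes n}$ on the disc
$$\mathbb D_\eta=\{\zeta:\ |1-(2-\eta)\zeta|\le1\}.$$
The point $1$ lies in the interior of this disc, and $0$ lies on its boundary.

The operator $K(\zeta)^\Gamma$ is normal, with eigenvalues $1-\lambda\zeta$ where $0\le\lambda\le2-\eta$. Each eigenvalue is a convex combination of $1$ and $1-(2-\eta)\zeta$. Hence $\|K(\zeta)^\Gamma\|_\infty\le1$ on $\mathbb D_\eta$, and $|g|\le2e^{nr}$ there.

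We also have $\|K(\zeta)\|_\infty\le1+|\zeta|\sqrt D$. On the boundary arc where $|\zeta|\le r_0/(2\sqrt D)$, this gives
$$|g(\zeta)|\le e^{nr_0/2}\le2e^{n(r-r_0/2)}.$$
Let $m>0$ be the harmonic measure of this arc, seen from the point $1$. Subharmonicity of $\log|g|$ gives the claim with $\gamma=mr_0/2$. ∎

Let $T_\eta$ be the set of $t$ for which $K_t$ in Definition S2 can be chosen with $K_t^\Gamma\ge-(1-\eta)I$. This set is measurable, being the preimage of a closed set under $t\mapsto(Y(1+it),Z(1+it))$.

Call the curve *gapped* if $T_\eta$ has positive measure for some $\eta\in(0,1)$. If the curve is not gapped, then $K_t^\Gamma$ has the eigenvalue $-1$ for almost every $t$.

**Proposition S6 (Strict gap).** *If an NPT state has a gapped extremal curve of rate $R$, then $E^\dagger_{C,\Omega}>R$ for all five classes. The state is therefore strongly irreversible under every admissible class.*

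**Proof.** Consider dilution protocols of rate $r$ and fidelity $e^{-o(n)}$. By Proposition S4, $r\ge R>0$. Apply Lemma S5 with $r_0=R$ to improve (S4) on $T_\eta$. Lemma S1, now with $b=(r-\gamma1_{T_\eta})/2$, gives
$$r\ge R+\gamma\int_{T_\eta}\beta(t)\,dt .$$
The last term is positive and does not depend on the protocols. ∎

## V. Two-qubit and qubit–qudit states

**Lemma S7.** *Let $d_A=2$, $K\ge0$ and $K^\Gamma\le I$. Then $K^\Gamma\ge-I$. If $-1$ is an eigenvalue of $K^\Gamma$, there is a two-dimensional subspace $B_0\subset B$ with*
$$\dim\big(\ker K\cap(A\otimes B_0)\big)\ge3 .$$

**Proof.** Let $v$ be a unit eigenvector of $K^\Gamma$ with eigenvalue $\lambda\le-1$. Then $K^\Gamma\le I-(1-\lambda)|v\rangle\langle v|$. For unit vectors $a$ and $b$, it follows that
$$0\le\langle\bar a\otimes b|K|\bar a\otimes b\rangle=\langle a\otimes b|K^\Gamma|a\otimes b\rangle\le1-(1-\lambda)\,|\langle v|a\otimes b\rangle|^2. \tag{S5}$$
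The largest squared Schmidt coefficient of $v$ is at least $1/2$. So (S5) forces $\lambda=-1$ and
$$v=(a_0\otimes b_0+a_1\otimes b_1)/\sqrt2$$
with orthonormal pairs $a_j$ and $b_j$.

For a unit vector $c\in\mathbb C^2$, take $a=\sum_j\bar c_ja_j$ and $b=\sum_jc_jb_j$. The right side of (S5) then vanishes, so $K$ annihilates
$$\bar a\otimes b=\sum_{j,l}c_jc_l\,\bar a_j\otimes b_l .$$
These vectors span a three-dimensional subspace of $A\otimes B_0$, where $B_0=\operatorname{span}(b_0,b_1)$. ∎

**Proof of Theorem 2.** Take an extremal curve for $\rho$, and let $k$ be the rank of $\rho$.

*Admissible classes.* By Lemma S7, $\mathcal K=\{K\ge0:K^\Gamma\le I\}$. At $Y=Y(1+it)$, semidefinite duality gives
$$1=\max_{K\in\mathcal K}\operatorname{Tr}KYY^\dagger=\min\{\operatorname{Tr}X:\ X\ge YY^\dagger,\ X^\Gamma\ge0\}.$$
Here $K=I/2$ is strictly feasible, so the minimum is attained. Thus $X_t$ can be chosen to be a PPT state, and PPTP is admissible. For $N\le3$, PPT states are separable [20], so NE is admissible too.

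*The curve is gapped.* Let $\mathcal V$ be the set of $k\times2N$ matrices whose restriction to $A\otimes B_0$ has rank at most one for some two-dimensional subspace $B_0$. It is the projection of an algebraic subset of $\mathbb C^{k\times2N}\times\mathrm{Gr}(2,N)$. Since the Grassmannian is projective, $\mathcal V$ is algebraic.

The rank of $Z(0)=Y(0)^\dagger$ on $A\otimes B_0$ equals the rank of the compression of $\rho$ to that subspace. By hypothesis, therefore, $Z(0)\notin\mathcal V$. Choose a polynomial $q$ that vanishes on $\mathcal V$ and has $q(Z(0))\ne0$. Then $q\circ Z$ is a nonzero bounded holomorphic function, so $Z(1+it)\notin\mathcal V$ for almost every $t$.

If $K_t^\Gamma$ had the eigenvalue $-1$, Lemma S7 would put $Z(1+it)=Y(1+it)^\dagger K_t$ in $\mathcal V$. Hence the curve is gapped, and Proposition S6 applies.

Finally, the compression of $\rho$ to $A\otimes B_0$ has rank $4-\dim(\ker\rho\cap(A\otimes B_0))$. So the hypothesis holds whenever $\dim\ker\rho\le2$. ∎

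**Proof of Theorem 1.** A mixed entangled two-qubit state is NPT [20] and has a kernel of dimension at most two. Theorem 2 therefore applies to it.

The admissibility argument above holds for every two-qubit state. So Proposition S4 gives, for all five classes,
$$E_{D,\mathrm{LOCC}}\le E_{D,\Omega}\le R\le E_{C,\Omega}\le E_{C,\mathrm{LOCC}}.$$
The outer terms agree for pure states [1], and both vanish for separable states. ∎

## VI. Arbitrary dimensions

**Proof of Theorem 3(a).** Take an extremal curve with $Y(0)=\rho^{1/2}$, so that $ZY=\rho$. By Proposition S6 it suffices to show that the curve is gapped. Suppose that it is not.

Put $V(z)=\rho^{-1/2}Z(z)$. Then $V(0)=I$, and $V(it)$ is unitary. On the right boundary, $Y^\dagger K_tY=\rho$ with $Y$ invertible, which gives
$$V^\dagger V=K_tY\rho^{-1}Y^\dagger K_t=K_t .$$
The matrix $L=2V'(0)$ is Hermitian, and (S3) gives $\operatorname{Tr}\rho L=R>0$.

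Almost every $K_t^\Gamma$ has the eigenvalue $-1$, so $\operatorname{Tr}K_t\le D-2$. The arithmetic–geometric mean inequality gives $\det K_t\le(1-2/D)^D\le e^{-2}$. By the three-lines theorem, $|\det V(x)|\le e^{-x}$ for $0<x<1$. Hence $\operatorname{Tr}L\le-2$.

Set $\omega=\rho-\mu I$ and $\tau=\rho+\mu I$. The hypothesis implies $\omega>0$, and $\tau^\Gamma\ge0$ by the definition of $\mu$. We have shown that
$$\operatorname{Tr}\omega L=R-\mu\operatorname{Tr}L>2\mu . \tag{S6}$$

For an upper bound, consider
$$g(z)=\operatorname{Tr}\big[\omega^{1/2}\,V(z)\,\tau^{z/2}\,\omega^{(1-z)/2}\big].$$
We have $g(0)=\operatorname{Tr}\omega$. Cauchy–Schwarz gives $|g(it)|\le\operatorname{Tr}\omega$ and
$$|g(1+it)|^2\le\operatorname{Tr}\omega\,\operatorname{Tr}K_t\tau\le\operatorname{Tr}\omega\,\operatorname{Tr}\tau .$$
The three-lines theorem yields
$$2\,\mathrm{Re}\,g'(0)\le\operatorname{Tr}\omega\cdot\log\frac{\operatorname{Tr}\tau}{\operatorname{Tr}\omega}\le\operatorname{Tr}(\tau-\omega).$$
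Direct differentiation gives $2g'(0)=\operatorname{Tr}\omega(L+\log\tau-\log\omega)$. Since $\omega$ and $\tau$ commute and $\log x\le x-1$, we obtain
$$\operatorname{Tr}\omega L\le\operatorname{Tr}\big(\omega^2\tau^{-1}-2\omega+\tau\big)=4\mu^2\operatorname{Tr}\tau^{-1}\le4\mu^2\operatorname{Tr}\rho^{-1}\le2\mu .$$
This contradicts (S6). ∎

**Proof of Theorem 3(b).** Let $\Delta=\sum_ic_{ii}|ii\rangle\langle ii|$, which is a separable state. Take powers of $\rho$ and $\Delta$ on their supports, choose $Y_0$ with $Y_0Y_0^\dagger=\rho$, and put
$$Y(z)=\Delta^{z/2}\rho^{-z/2}Y_0,\qquad K_t=\Delta^{-(1-it)/2}\,\rho\,\Delta^{-(1+it)/2},\qquad X_t=\Delta .$$
Rotated witnesses of this form also appear in the additivity criterion of [19].

We have $Z(z)=Y_0^\dagger\rho^{z/2}\Delta^{-z/2}$. Hence $ZY=Y_0^\dagger Y_0$ and $Z(1+it)=Y(1+it)^\dagger K_t$. If $P$ is the support projector of $\rho$, then
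$$Y(1+it)Y(1+it)^\dagger=\Delta^{(1+it)/2}P\Delta^{(1-it)/2}\le\Delta .$$
The eigenvalues of $K_t^\Gamma$ are $1$ and $\pm|c_{ij}|/\sqrt{c_{ii}c_{jj}}$ for $i<j$.

So $Y$ is a gapped extremal curve for which all five classes are admissible. The state is NPT because some off-diagonal $c_{ij}$ is nonzero. Proposition S6 applies. ∎

## VII. Werner states

Let $\mathbb F$ be the flip operator, and put $\Phi_d^\perp=(I-\Phi_d)/(d^2-1)$. For complex $x,y$ and $X=x\pi_-+y\pi_+$,
$$X^\Gamma=\frac{y-x}{d}\,\Phi_d+\frac{(d+1)x+(d-1)y}{d}\,\Phi_d^\perp . \tag{S7}$$

Fix $1/2<p<1$ and define
$$\kappa=\min\{2p-1,\ 2/d\},\qquad K=I-\kappa\mathbb F .$$
The operator $K$ has eigenvalue $k_-=1+\kappa$ on the antisymmetric subspace and $k_+=1-\kappa>0$ on the symmetric one. Also $K^\Gamma=I-\kappa d\,\Phi_d$, so $K\in\mathcal K$.

Write $\sigma=\rho_pK^{-1}=\sigma_-\pi_-+\sigma_+\pi_+$. If $\kappa=2p-1$, then $\sigma_\pm=1/2$. If $\kappa=2/d$, then $d\ge3$ and
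$$\sigma_-=\frac{pd}{d+2}\ \ge\ \sigma_+=\frac{(1-p)d}{d-2}.$$
In both cases (S7) gives $\|\sigma^\Gamma\|_1=1$. Therefore $Y(z)=K^{-z/2}\rho_p^{1/2}$ is an extremal curve with $K_t=K$ and $X_t=\sigma$. Its rate is
$$R=p\log k_-+(1-p)\log k_+ .$$

Put $\sigma(\theta)=\sigma_-\pi_-+e^{i\theta}\sigma_+\pi_+$ and $\nu(\theta)=\|\sigma(\theta)^\Gamma\|_1$. By (S7),
$$d\,\nu(\theta)=|\sigma_--e^{i\theta}\sigma_+|+|(d+1)\sigma_-+(d-1)e^{i\theta}\sigma_+| . \tag{S8}$$

**Proof of Theorem 4(a).** If $2p-1<2/d$, then $K^\Gamma>-I$. The curve is gapped, and Proposition S6 applies.

Otherwise $\kappa=2/d$, and we locate the gap on the distillation side, the side studied in [11,12]. Equation (S8) gives $\nu(\pi)=2p-1<1$. Let $W_n$ come from PPT distillation protocols of rate $r$ and fidelity $e^{-o(n)}$, and put
$$f_n(z)=\operatorname{Tr}W_n(\rho_pK^{-z})^{\otimes n}.$$
Since $|f_n(z)|\le(\operatorname{Tr}\rho_pK^{-\mathrm{Re}\,z})^n$, conditions 1–3 of Lemma S1 hold with $a=-R$.

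On the right boundary we have two bounds. Positivity of $W_n$ gives $|f_n(1+it)|\le\operatorname{Tr}W_n\sigma^{\otimes n}\le e^{-nr}$. With $\ell=\log(k_-/k_+)$, (S2) gives $|f_n(1+it)|\le e^{-nr}\nu(\ell t)^n$. The function $\nu$ is continuous, periodic and positive, so Lemma S1 yields
$$r\le R+\int\beta(t)\min\{0,\log\nu(\ell t)\}\,dt .$$
The integral is negative because $\nu(\pi)<1$. Hence $E^\dagger_{D,\mathrm{PPT}}<R\le E^\dagger_{C,\mathrm{PPT}}$. ∎

**Proof of Theorem 4(b).** The assumed range of $p$ implies $\kappa=2/d$ and $\sigma_->\sigma_+$. So $R$ is the value stated in the theorem.

*Step 1: $\nu\le1$.* By (S8), $\nu$ is a concave function of $\cos\theta$. Its derivative at $\cos\theta=1$ is
$$\frac{\sigma_-\sigma_+}{d}\left(\frac{d^2-1}{(d+1)\sigma_-+(d-1)\sigma_+}-\frac1{\sigma_--\sigma_+}\right).$$
This is nonnegative exactly when
$$p\,(d+1)(d-2)^2\ge(1-p)(d-1)(d+2)^2,$$
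which is the assumed lower bound on $p$. Hence $\nu(\theta)\le\nu(0)=1$ for all $\theta$.

*Step 2: dilution.* Put $w_\theta=|\sigma_--e^{i\theta}\sigma_+|/d$ and
$$Q_\theta=w_\theta\Phi_d+(1-w_\theta)\Phi_d^\perp .$$
Since $w_\theta\le\operatorname{Tr}\sigma/d\le1/d$, the state $Q_\theta$ is PPT. By (S7) and Step 1, $|\sigma(\theta)^\Gamma|\le Q_\theta$. Define the PPT state $Q=\frac1{2\pi}\int_0^{2\pi}Q_\theta^{\otimes n}\,d\theta$.

Expand $\rho_p^{\otimes n}=\sum_{j=0}^n\rho^{(j)}$, where $\rho^{(j)}\ge0$ collects the terms with $j$ factors $\pi_+$. Fourier inversion gives
$$\rho^{(j)}=k_-^{\,n-j}k_+^{\,j}\ \frac1{2\pi}\int_0^{2\pi}\sigma(\theta)^{\otimes n}e^{-ij\theta}\,d\theta .$$
The operators $\sigma(\theta)^\Gamma$ and $Q_\theta$ are simultaneously diagonal for all $\theta$. Therefore
$$\pm(\rho^{(j)})^\Gamma\le k_-^{\,n-j}k_+^{\,j}\,Q .$$

Fix $\delta>0$ and keep the terms with $k_-^{\,n-j}k_+^{\,j}\le e^{n(R+\delta)}$. By the law of large numbers their total trace tends to one. Their normalized sum $\rho_n$ thus satisfies $\|\rho_n-\rho_p^{\otimes n}\|_1\to0$. For large $n$,
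$$\pm\rho_n^\Gamma\le(M-1)Q,\qquad M=\big\lceil2(n+1)e^{n(R+\delta)}\big\rceil+1 .$$

Following [4], define
$$\Lambda(X)=\operatorname{Tr}[\Phi_MX]\,\rho_n+\operatorname{Tr}[(I-\Phi_M)X]\,Q^\Gamma .$$
The map $\Gamma\circ\Lambda\circ\Gamma$ measures the symmetric and antisymmetric projectors. It then prepares $((M-1)Q+\rho_n^\Gamma)/M$ or $((M+1)Q-\rho_n^\Gamma)/M$, respectively. Both are states, so $\Lambda$ is a PPT operation with $\Lambda(\Phi_M)=\rho_n$. Hence $E_{C,\mathrm{PPT}}\le R$.

*Step 3: distillation.* Fix $0<\delta<R$. Let $W_n$ project onto the eigenvalues of $K^{\otimes n}$ that are at least $e^{n(R-\delta)}$. Then $\operatorname{Tr}W_n\rho_p^{\otimes n}\to1$. For every PPT state $\tau$,
$$\operatorname{Tr}W_n\tau\le e^{-n(R-\delta)}\operatorname{Tr}K^{\otimes n}\tau\le e^{-n(R-\delta)}.$$
With $M=\lfloor e^{n(R-\delta)}\rfloor$, the channel
$$X\mapsto\operatorname{Tr}[W_nX]\,\Phi_M+\operatorname{Tr}[(I-W_n)X]\,\Phi_M^\perp$$
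maps PPT states to separable isotropic states. Hence $E_{D,\mathrm{PPTP}}\ge R$.

*Step 4: conclusion.* Since $\Phi_M\le M\tau_+$, a PPTP channel maps $\Phi_M$ to a state whose fidelity with $\Phi_{M'}$ is at most $M/M'$. Composing dilution with distillation therefore shows that $E_{D,\mathrm{PPTP}}\le E_{C,\mathrm{PPTP}}$. Altogether,
$$R\le E_{D,\mathrm{PPTP}}\le E_{C,\mathrm{PPTP}}\le E_{C,\mathrm{PPT}}\le R,$$
so all these quantities are equal. ∎
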